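# A Short Proof of the Convergence of the Bernstein Polynomial Sieve for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Wang and Ghosh on the $L_p$ approximation, $1\le p<\infty$, of a measurable Gaussian process on $[0,1]$ by Bernstein polynomials with Gaussian coefficients. The coefficients are the values of the process on a regular grid. The error at a fixed time is then a normal variable whose mean and variance tend to zero by the law of large numbers. The argument has three features: (i) it uses no series expansion and no modulus of continuity; (ii) it treats all $p$ at once; and (iii) it needs none of the original conditions on the eigenfunctions. It is enough that the mean function $\mu$ and the covariance function $K$ are bounded and that, for almost every $t$, they are continuous at $t$ and at $(t,t)$, respectively.

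**Key Words:** Bernstein polynomial sieve, Gaussian process, law of large numbers, $L_p$ convergence, mixed effects model.

## 1 Introduction

Growth curves and other repeated measurements are often described as noisy observations of a Gaussian process $X$, but fitted with a linear mixed effects model (Laird and Ware 1982) that has only finitely many random coefficients. It is therefore useful to know when such models can approximate the process. Bernstein polynomials are a convenient basis for this purpose, because monotonicity and convexity can be imposed through linear inequalities on the coefficients.

Wang and Ghosh (n.d.) studied this question for a Gaussian process on $[0,1]$ with continuous mean and covariance functions. Let $\lambda_i$ and $e_i$ be the eigenvalues and eigenfunctions of the covariance, and suppose that each $e_i$ is continuously differentiable. Write $V_p(e)=\int_0^1\{t(1-t)\}^{p/2}|e'(t)|^p\,dt$. Their Theorem 1 gives Bernstein polynomials $X_m$ with Gaussian coefficients such that $E\|X-X_m\|_2^2\to0$, provided that
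$$\sum_i\lambda_iV_2(e_i)<\infty. \tag{1}$$
Their Theorem 2 gives $E\|X-X_m\|_p\to0$ for $1\le p<\infty$, provided that
$$\sum_i\sqrt{\lambda_i}\,V_p(e_i)^{1/p}<\infty\quad\text{and}\quad\sum_i\sqrt{\lambda_i}\,\|e_i\|_p<\infty. \tag{2}$$
The proofs truncate the Karhunen-Loève (K-L) expansion, apply an asymptotic result of Khan (1985) to each eigenfunction, and sum the errors. However, conditions (1) and (2) are hard to verify, and they exclude Brownian motion.

A more direct approach is to apply the operator of Bernstein (1912) to the process itself. The closest earlier result known to us is Theorem 2 of Gal and Niculescu (2020), which shows that the resulting polynomials converge uniformly in $p$th mean when the process is continuous in $p$th mean. They credit the case $p=1$ to Cenuşă and Săcuiu (1980), and the case $p=2$ to Kamolov (1986) and Ignatov et al. (1992); we rely on their account for these attributions. A Gaussian process with continuous mean and covariance is continuous in $p$th mean, so their theorem already implies that (1) and (2) can be dropped.

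That route is the simplest earlier one we have found, and it also yields a rate. However, it still takes several steps. One converts continuity of the mean and covariance into continuity in $p$th mean, bounds the error by increments using Jensen's inequality, proves a scaling inequality for an $L_p$ modulus of continuity, bounds binomial moments up to order $p$, and appeals to uniform continuity.

In this note we use the same polynomials, but we replace these steps by writing down the exact distribution of the error. Its two parameters are binomial averages of the mean and covariance functions, so the hypotheses apply to them directly. The only binomial moments needed are the first two, whatever the value of $p$. The ingredients are classical. The probabilistic reading of the Bernstein basis is due to Bernstein (1912; see also Feller 1971, Chapter VII), and reading mean square convergence from the covariance is standard in the theory of second order processes (Loève 1978). Our contribution is the shorter proof obtained by combining them, together with the weaker hypotheses that it permits.

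Section 2 defines the sieve and recalls the one fact about Bernstein polynomials that the proof uses. Section 3 states the results and gives two examples, and Section 4 contains a brief discussion. The proofs are in the Appendices.

## 2 Gaussian Process Approximation with Bernstein Polynomials

Let $X$ be a Gaussian process on $[0,1]$ with mean function $\mu$ and covariance function $K$, and let $\|f\|_p=\{\int_0^1|f(t)|^p\,dt\}^{1/p}$. We take $X$ to be jointly measurable in time and outcome, as is implicit in writing $E\|X-X_m\|_p$. Throughout, $Z$ denotes a standard normal variable.

### 2.1 Bernstein Polynomials as Binomial Averages

For $m\ge2$ and $k=1,\ldots,m$, set
$$b_{km}(t)=\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k},\qquad t_{km}=\frac{k-1}{m-1}.$$
Fix $t\in[0,1]$, and let $U_m$ and $U_m'$ be independent copies of $\mathrm{Binomial}(m-1,t)/(m-1)$. Then $P(U_m=t_{km})=b_{km}(t)$ and
$$E(U_m-t)^2=\frac{t(1-t)}{m-1}. \tag{3}$$
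By Chebyshev's inequality, $(U_m,U_m')\to(t,t)$ in probability. Hence, for any bounded function $g$ on $[0,1]^2$ that is continuous at $(t,t)$,
$$Eg(U_m,U_m')\to g(t,t). \tag{4}$$
This is the textbook fact that convergence in probability implies convergence in distribution. Indeed, if $|g-g(t,t)|\le\varepsilon$ on a neighborhood $A$ of $(t,t)$, then the two sides of (4) differ by at most $\varepsilon+2\sup|g|\,P\{(U_m,U_m')\notin A\}$.

### 2.2 A Sieve with Sampled Coefficients

Let $B_m(t)=(b_{1m}(t),\ldots,b_{mm}(t))^T$ and $\beta_m=(X(t_{1m}),\ldots,X(t_{mm}))^T$, and define
$$X_m(t)=B_m^T(t)\beta_m=\sum_{k=1}^m b_{km}(t)X(t_{km}). \tag{5}$$
By the definition of a Gaussian process, $\beta_m\sim N(\mu_m,D_m)$, where $\mu_m=(\mu(t_{km}))_k$ and $D_m=(K(t_{km},t_{hm}))_{k,h}$. Thus $X_m$ has the form required by Wang and Ghosh. As in their construction, $D_m$ may be singular. The mean of $X_m$ is the ordinary Bernstein polynomial of $\mu$, so it inherits nonnegativity, monotonicity and convexity from $\mu$ (Lorentz 1953, Chapter 1).

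## 3 Convergence Properties

The following result covers the $L_2$ and $L_p$ cases together.

**Theorem 1.** *Let $X$ be a measurable Gaussian process on $[0,1]$ with mean function $\mu$ and covariance function $K$. Assume that*

*(i) $\mu$ and $K$ are bounded, and*

*(ii) for almost every $t$, $\mu$ is continuous at $t$ and $K$ is continuous at $(t,t)$.*

*Then the sieve (5) satisfies, for every $1\le p<\infty$,*
$$\lim_{m\to\infty}E\|X-X_m\|_p^p=0\qquad\text{and}\qquad\lim_{m\to\infty}E\|X-X_m\|_p=0.$$

**Remark:** Continuous $\mu$ and $K$ satisfy (i) and (ii). The first limit with $p=2$ therefore gives Theorem 1 of Wang and Ghosh, and the second limit gives their Theorem 2. Neither (1), nor (2), nor differentiability of the eigenfunctions is needed.

This completes the comparison of statements, since both of their theorems assert only that some sieve exists. We also record that, in the continuous case, the same argument gives the known uniform convergence and extends to the particular sieve built in their proofs. That sieve is
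$$\tilde X_m(t)=\sum_{k=1}^m b_{km}(t)\Big\{\mu(t_{km})+\sum_{i=1}^m\sqrt{\lambda_i}\,e_i(t_{km})Z_i\Big\},$$
where the $Z_i$ are the standardized K-L scores of $X$ and terms with $\lambda_i=0$ are omitted.

**Theorem 2.** *Let $X$ be a measurable Gaussian process on $[0,1]$ with continuous $\mu$ and $K$, and let $1\le p<\infty$. Then $\sup_tE|X(t)-X_m(t)|^p\to0$ and $\sup_tE|X(t)-\tilde X_m(t)|^p\to0$.*

As a first example, take Brownian motion, for which $\lambda_i=\{(i-\frac12)\pi\}^{-2}$ and $e_i(t)=\sqrt2\sin\{(i-\frac12)\pi t\}$. Every term of the series (1) equals $1/6$. The second series in (2) also diverges, because $\|e_i\|_p\ge\|e_i\|_1=2\sqrt2/\pi$. Theorems 1 and 2 above nevertheless apply, since $K(t,s)=\min(t,s)$ is continuous.

As a second example, take a continuous mean on $[0,1]$ and the transformed squared exponential covariance
$$K(t,s)=\exp\big[-\tfrac12\{\Phi^{-1}(t)-\Phi^{-1}(s)\}^2\big],\qquad 0<t,s<1,$$
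where $\Phi$ is the standard normal distribution function. Wang and Ghosh examined this kernel for $p=1$, checking the first condition in (2) numerically. The kernel has no continuous extension to $[0,1]^2$. It equals $1$ on the diagonal and $e^{-1/2}$ on the curve $s=\Phi(\Phi^{-1}(t)-1)$, and both curves approach the origin. Results that assume continuity on the closed square therefore do not cover it. If we set $X(0)=\mu(0)$ and $X(1)=\mu(1)$, then (i) and (ii) hold, and Theorem 1 gives convergence for every $1\le p<\infty$.

## 4 Discussion

The convergence of the sieve rests on two facts: a linear combination of the values of a Gaussian process is normal, and a binomial proportion concentrates at its mean. When $K=0$, Theorem 1 reduces to the $L_p$ convergence of ordinary Bernstein polynomials. The only approximation theory used in the general case is (3) and (4), which is the usual proof of that deterministic result.

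The simplicity comes from working with Gaussian processes and asking only for convergence. We do not obtain a rate, and we do not treat $p=\infty$. For rates in terms of a modulus of continuity, and for non-Gaussian processes, we refer to Gal and Niculescu (2020).

## References

Bernstein, S. N. (1912). Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13:1–2.

Cenuşă, G. and Săcuiu, I. (1980). On some stochastic approximations for random functions. *Rendiconti di Matematica, Serie VI*, 13:143–156.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition.

Gal, S. G. and Niculescu, C. P. (2020). Approximation of random functions by random polynomials in the framework of Choquet's theory of integration. arXiv:2003.14301.

Ignatov, Z. G., Mills, T. M., and Tzankova, I. P. (1992). On the rate of approximation of random functions. *Serdica*, 18:240–247.

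Kamolov, A. I. (1986). On exact estimates of approximation of random processes (in Russian). *Doklady Akademii Nauk UzSSR*, 11:4–6.

Khan, R. A. (1985). On the $L_p$ norm for some approximation operators. *Journal of Approximation Theory*, 45:339–349.

Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. *Biometrics*, 38(4):963–974.

Loève, M. (1978). *Probability Theory II*. Springer, fourth edition.

Lorentz, G. G. (1953). *Bernstein Polynomials*. University of Toronto Press.

Wang, L. and Ghosh, S. K. (n.d.). Nonparametric models for longitudinal data using Bernstein polynomial sieve. Technical Report 2651, Department of Statistics, North Carolina State University.

## Appendices

## A Proof of Theorem 1

*Proof.* Choose $M$ with $|\mu|\le M$ and $|K|\le M^2$. For fixed $t$, the error $X(t)-\sum_kb_{km}(t)X(t_{km})$ is a linear combination of values of $X$, so it is normal. Since $b_{km}(t)=P(U_m=t_{km})$, its mean and variance are
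$$a_m(t)=E\{\mu(t)-\mu(U_m)\},\qquad v_m(t)=E\{K(t,t)-2K(t,U_m)+K(U_m,U_m')\}. \tag{6}$$
By (4), both tend to $0$ for almost every $t$. Also $|a_m|\le2M$ and $0\le v_m\le4M^2$. Tonelli's theorem and dominated convergence, with the integrable bound $(2M)^p(1+|Z|)^p$, now give
$$E\|X-X_m\|_p^p=\int_0^1E\big|a_m(t)+\sqrt{v_m(t)}\,Z\big|^p\,dt\;\longrightarrow\;0.$$
The second limit follows from $E\|X-X_m\|_p\le(E\|X-X_m\|_p^p)^{1/p}$. ∎

## B Proof of Theorem 2

*Proof.* Suppose that the first assertion fails. By compactness, there are $\varepsilon>0$, a subsequence of indices $m$, and points $s_m\to t$ such that $E|X(s_m)-X_m(s_m)|^p\ge\varepsilon$. Form $U_m$ and $U_m'$ with success probability $s_m$. By (3), $(s_m,U_m,U_m')\to(t,t,t)$ in probability. Since $\mu$ and $K$ are bounded and continuous, (6) gives $a_m(s_m)\to0$ and $v_m(s_m)\to0$. Dominated convergence then gives $E|a_m(s_m)+\sqrt{v_m(s_m)}\,Z|^p\to0$, a contradiction.

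For the second assertion, let $R_m(s)=X(s)-\mu(s)-\sum_{i\le m}\sqrt{\lambda_i}\,e_i(s)Z_i$ be the K-L remainder. It is a centered normal variable with variance $K(s,s)-\sum_{i\le m}\lambda_ie_i(s)^2$. Mercer's theorem states that, for a continuous covariance function, $\sum_i\lambda_ie_i(s)e_i(s')$ converges to $K(s,s')$ uniformly on $[0,1]^2$ (Loève 1978). Hence $\delta_m=\sup_s\operatorname{Var}R_m(s)\to0$.

Now $X_m(t)-\tilde X_m(t)=\sum_kb_{km}(t)R_m(t_{km})$, where the weights are nonnegative and sum to one. Minkowski's inequality gives
$$\sup_t\big\{E|X_m(t)-\tilde X_m(t)|^p\big\}^{1/p}\le\sqrt{\delta_m}\,(E|Z|^p)^{1/p}\longrightarrow0.$$
The second assertion follows from this and the first by the triangle inequality. ∎
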